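\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\netsor}{\textsc{Netsor}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}

\title{Infinite-Width Limit of a Single Attention Layer:\\
A Short Proof via Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

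\begin{abstract}
A wide attention layer with finitely many heads and $1/\sqrt n$-scaling has a
non-Gaussian limit, because its similarity scores stay random. Sakai, Karakida
and Imaizumi identified this limit for scores formed inside a Tensor Program.
In this paper, we give a short and self-contained proof of their theorem.
Gram--Schmidt orthogonalization writes the preactivations exactly as an i.i.d.\
Gaussian matrix times a convergent random matrix of fixed size. In this
representation the divergent part of each score vanishes identically, and the
classical central limit theorem applies to the rest. The proof uses no master
theorem, no central limit theorem for dependent variables, and no moment
expansion. It covers all the weight sharing that the original statement
permits, and it needs only continuity and polynomial growth of the
nonlinearities and test functions.
\end{abstract}

\section{Introduction}

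Randomly initialized neural networks become easier to describe as their width
$n$ grows. Fully connected networks converge to Gaussian processes
\cite{Nea96,LBN18}, and the master theorem of Tensor Programs \cite{Yan19}
extends this description to architectures that reuse their weights. That
theorem is a law of large numbers: it computes averages over the $n$
coordinates.

Attention \cite{VSP17} requires more, since a score $q^\top k/\sqrt n$ lives on
the scale of the central limit theorem. Sakai, Karakida and Imaizumi
\cite[Theorem~3.1]{SKI25} found the corresponding limit theorem. The scores
converge to a Gaussian vector, and coordinate averages converge to conditional
expectations given that vector. The difficulty is that the summands
$q_\alpha k_\alpha$ are dependent. Approximating them by independent ones does
not settle the matter by itself, because an error as small as $n^{-1/2}$ per
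coordinate can change a score by order one.

In this paper, we replace the approximation by an exact identity that places
all dependence between coordinates in one matrix $R_n$ of fixed size. Our
contributions are the following.
\begin{itemize}
\item \textit{Reduction to independent variables}: An orthogonality relation,
valid at finite width, shows in one display that each score is a normalized
i.i.d.\ sum plus $o_P(1)$. No rate of convergence for $R_n$ is needed, and the
limiting covariance can be read off without calculation.
\item \textit{A self-contained argument}: One elementary law of large numbers,
used twice, gives both the convergence of $R_n$ and the limit of the outputs.
We assume no result about Tensor Programs.
\item \textit{The full statement}: Queries and keys may share matrices across
scores, and their inputs may depend on those matrices. Singular covariances are
allowed. The boundedness and pseudo-Lipschitz hypotheses of \cite{SKI25} are
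not used.
\end{itemize}

\subsection{Related Works}

Gaussian limits of attention were obtained under $1/n$-scaling in \cite{Yan19}
and with infinitely many heads in \cite{HBSN20}, where the Gaussian law of the
scores already appears. The finite-head theorem proved here is due to
\cite{SKI25}. Zhu and Li \cite{ZL27} recently extended the theory to programs
whose scores feed later layers, including deep and looped Transformers. Their
result allows matrix reuse and unbounded pseudo-Lipschitz functions. These two
papers are the closest to ours, and we return to them in
Section~\ref{sec:previous}. Agazzi, Mosig Garc\'ia and Trevisan \cite{AMT26}
prove Wasserstein bounds for Tensor Programs, and note in their Remark~2.3 that
$1/\sqrt n$-scaled scores need a further argument. A second-order theory of
Tensor Programs is developed in \cite{WBG26}.

Our tools have well-known sources. Revealing a Gaussian matrix one direction at
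a time is the conditioning technique of \cite{Bol14,BM11}, on which
\cite{Yan19} also rests. Constructive versions, which extract independent
Gaussian vectors along the iteration, appear in \cite{Lu21,LW22}; see also the
coupling of \cite{Ree25}. Discarding linearly dependent lines of a program is
the idea behind the core sets of \cite{Yan19} and the non-degeneracy reduction
of \cite{AMT26}. Lemma~\ref{lem:lln} is a form of the classical uniform law of
large numbers \cite{Jen69}. We prove the versions that we need. What we add is
their combination with the cancellation in Eq.~\eqref{eq:score}.

\section{Preliminary}

\subsection{Notation and Setup of Neural Networks}\label{sec:setup}

We write $[n]=\{1,\dots,n\}$, index coordinates by $\alpha\in[n]$, and let
$o_P(1)$ denote a term that tends to zero in probability. A function is
\emph{tame} if it is continuous and $|f(x)|\le C(1+\|x\|)^d$ for some $C,d$.
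Products and compositions of tame functions are tame. A pseudo-Lipschitz
function, meaning one that satisfies
$|f(x)-f(y)|\le C\|x-y\|(1+\|x\|^{d-1}+\|y\|^{d-1})$, is tame, as one sees by
taking $y=0$.

\paragraph{Neural network}
A \netsor\ program \cite{Yan19} starts from a nonempty finite set
$\mathcal V_0$ of initial vectors in $\R^n$ and executes a finite list of
instructions that does not depend on $n$. A \textsf{MatMul} instruction forms
$Wx$ from a weight matrix $W\in\R^{n\times n}$ and an earlier vector $x$. A
\textsf{Nonlin} instruction forms $\phi(x^1,\dots,x^k)$, coordinate by
coordinate, from earlier vectors. A matrix may occur in any number of
instructions.

\paragraph{Weight initialization}
Each $W$ has i.i.d.\ $N(0,\sigma_W^2/n)$ entries, with $\sigma_W>0$. The slices
$(h_\alpha)_{h\in\mathcal V_0}$, $\alpha\in[n]$, are independent copies of a
Gaussian vector $Z^{\mathcal V_0}$ with arbitrary mean and covariance. Distinct
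matrices are independent of one another and of the initial vectors.

\subsection{Convergence of the Scores in Previous Proofs}\label{sec:previous}

\paragraph{Moment approach}
The proof in \cite[Appendix~D]{SKI25} takes the master theorem as given. It
applies the central limit theorem for exchangeable variables \cite{BCRT58} to
the scores, and checks its hypotheses in seven lemmas that involve products of
up to eight weights. A two-term approximation then passes from the scores to
the outputs.\footnote{That step infers uniform convergence on a compact set
from pointwise convergence of continuous functions. An additional input such as
equicontinuity is required, as $nxe^{-nx}$ on $[0,1]$ shows. In our proof the
uniformity comes from Lemma~\ref{lem:lln}.}
The moment calculations treat the query and key matrices as independent of all
query and key inputs. This holds for a standard attention layer. The theorem,
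however, also admits pairs such as $q=Wx$ and $k=W'\tanh(q)$, for which it does
not hold.

\paragraph{Conditioning approach}
For Gaussian inputs and fresh weight matrices, the coordinates of the queries
and keys are i.i.d.\ given the inputs. This leads to a short derivation of that
special case \cite[Section~2.1]{ZL27}. For reused matrices,
\cite[Theorem~1]{ZL27} establishes the joint limit of scores, coordinates and
empirical moments by induction over the operations of the program. As stated,
it draws query and key matrices from two disjoint sets. The theorem of
\cite{SKI25} has no such restriction: it admits, for instance, three scores
built on the pairs $(W_1,W_2)$, $(W_2,W_3)$ and $(W_3,W_1)$.

\section{Main Theorem}

\subsection{Limiting Distribution}

The limit is that of \cite[Definition~3.1]{SKI25}, whose part (A) comes from
\cite{Yan19}.

\begin{definition}[Limiting Distribution]\label{def:limit}
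\textbf{(A) Vectors.} A real random variable $Z^h$ is attached recursively to
each vector $h$ of the program. The initial vectors receive the components of
$Z^{\mathcal V_0}$, and $Z^{\phi(x^1,\dots,x^k)}=\phi(Z^{x^1},\dots,Z^{x^k})$.
The variables attached to \textsf{MatMul} outputs are jointly centered Gaussian
and independent of $Z^{\mathcal V_0}$, with
\[
\E[Z^{Wx}Z^{W'x'}]=1\{W=W'\}\,\sigma_W^2\,\E[Z^xZ^{x'}].
\]
\textbf{(B) Scores.} To scalars $p_i=(g^{i,1})^\top g^{i,2}/\sqrt n$,
$i\in[r]$, we attach a centered Gaussian vector
$\mathring p=(\mathring p_1,\dots,\mathring p_r)$, independent of the family
$(Z^h)_h$, with
\[
\E[\mathring p_i\mathring p_j]
=\E[Z^{g^{i,1}}Z^{g^{i,2}}Z^{g^{j,1}}Z^{g^{j,2}}].
\]
\end{definition}

\subsection{Statement}

Only one condition on the scores is needed.

\begin{assumption}\label{as:scores}
For each $i\in[r]$, the vectors $g^{i,1}$ and $g^{i,2}$ are \textsf{MatMul}
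outputs of the program that use two different weight matrices. We set
$p_i=(g^{i,1})^\top g^{i,2}/\sqrt n$ and $p=(p_1,\dots,p_r)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let a \netsor\ program have tame nonlinearities and the initialization of
Section~\ref{sec:setup}, and let Assumption~\ref{as:scores} hold. Given any
vectors $g^1,\dots,g^m$ of the program and tame functions
$\varphi^1,\dots,\varphi^k$, put
\[
h^j_\alpha=\varphi^j(g^1_\alpha,\dots,g^m_\alpha,p),\qquad
Z^{h^j}=\varphi^j(Z^{g^1},\dots,Z^{g^m},\mathring p).
\]
Then, for every tame $\psi:\R^k\to\R$, as $n\to\infty$,
\[
\frac1n\sum_{\alpha=1}^n\psi(h^1_\alpha,\dots,h^k_\alpha)
\dto\E\bigl[\psi(Z^{h^1},\dots,Z^{h^k})\bigm|\mathring p\bigr],
\]
jointly with $p\dto\mathring p$.
\end{theorem}

This contains \cite[Theorem~3.1]{SKI25}. That theorem assumes in addition that
all the functions are pseudo-Lipschitz, that $\psi$ and the inputs to the
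queries and keys are bounded, and that the query and key matrices produce none
of the other vectors among $g^1,\dots,g^m$. We also recover
\cite[Corollary~3.2]{SKI25}.

\begin{corollary}[Coordinatewise Convergence]\label{cor:coord}
In the setting of Theorem~\ref{thm:main},
$(h^1_\alpha,\dots,h^k_\alpha)\dto(Z^{h^1},\dots,Z^{h^k})$ for each fixed
$\alpha$.
\end{corollary}

\begin{example}[Multi-Head Attention]
Let $x^1,\dots,x^S$ be vectors of the program, for instance ReLU activations,
and let $C_{ij}=\E[Z^{x^i}Z^{x^j}]$. Give each head $a\in[H]$ four matrices of
its own, with $\sigma_W=1$, and set
\[
p^{(a)}_{ij}=\frac{(W^{Q,a}x^i)^\top W^{K,a}x^j}{\sqrt n},\qquad
y^i=\frac1{\sqrt H}\sum_{a,j}
\mathrm{SoftMax}_j(p^{(a)}_{i1},\dots,p^{(a)}_{iS})\,W^{O,a}W^{V,a}x^j .
\]
By Corollary~\ref{cor:coord}, $y^i_\alpha$ converges in distribution to
$H^{-1/2}\sum_{a,j}
\mathrm{SoftMax}_j(\mathring p^{(a)}_{i1},\dots,\mathring p^{(a)}_{iS})V^{(a)}_j$.
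Here $V^{(a)}\sim N(0,C)$, the centered Gaussian array $\mathring p^{(a)}$ has
$\E[\mathring p^{(a)}_{ij}\mathring p^{(a)}_{i'j'}]=C_{ii'}C_{jj'}$, and these
$2H$ objects are independent. This is the Gaussian mixture of
\cite[Example~3.1]{SKI25}.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof rests on the following representation, which makes no reference to
attention. We prove it in Appendix~\ref{app:rep} by deleting redundant
instructions and orthogonalizing the inputs of the others. From now on,
$\zeta\sim N(0,I_T)$ and the $\xi_\alpha$ are row vectors.

\begin{proposition}\label{prop:rep}
For a program as in Theorem~\ref{thm:main}, there are an integer $T$, a matrix
$R\in\R^{T\times T}$ and tame functions $F_h:\R^T\to\R$, one for each vector
$h$ of the program, all deterministic and independent of $n$, with the
following property. For $n\ge T$, the program can be realized together with
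independent copies $\xi_1,\dots,\xi_n$ of $\zeta$ and a random matrix
$R_n\in\R^{T\times T}$ so that:
\begin{enumerate}
\item[(a)] $h_\alpha=F_h(\xi_\alpha R_n)$ for all $h$ and $\alpha$, and
$(Z^h)_h$ has the law of $(F_h(\zeta R))_h$.
\item[(b)] For each \textsf{MatMul} output $g$, we have $F_g(z)=zc_g$ for a
column vector $c_g$. If $g$ and $g'$ use different matrices, then
$R_nc_g\perp R_nc_{g'}$ and $Rc_g\perp Rc_{g'}$.
\item[(c)] $R_n\pto R$.
\end{enumerate}
\end{proposition}

The matrix $R_n$ depends on $\xi_1,\dots,\xi_n$, and the argument below allows
for this.

\paragraph{The scores}
Let $M_n=n^{-1/2}\sum_\alpha(\xi_\alpha^\top\xi_\alpha-I_T)$. Its entries have
mean zero and variance at most $2$, so $(M_n)$ is tight. Write
$b_i=c_{g^{i,1}}$ and $c_i=c_{g^{i,2}}$. Then
\begin{equation}\label{eq:score}
\begin{aligned}
p_i&=(R_nb_i)^\top M_n(R_nc_i)\\
&=(Rb_i)^\top M_n(Rc_i)+o_P(1)
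=\frac1{\sqrt n}\sum_{\alpha=1}^n(\xi_\alpha Rb_i)(\xi_\alpha Rc_i)+o_P(1).
\end{aligned}
\end{equation}
The first equality is (a), since the term $I_T$ contributes nothing by (b). The
second uses (c) and tightness, and the third uses (b) again. The vectors
$((\xi_\alpha Rb_i)(\xi_\alpha Rc_i))_{i\in[r]}$, $\alpha\in[n]$, are
independent copies of $(Z^{g^{i,1}}Z^{g^{i,2}})_{i\in[r]}$. This vector is
centered, and by Definition~\ref{def:limit} it has the covariance of
$\mathring p$. The classical central limit theorem gives $p\dto\mathring p$.

\paragraph{The outputs}
By (a), there is a tame function $G$, composed of $\psi$, the $\varphi^j$ and
$F_{g^1},\dots,F_{g^m}$, such that
$\psi(h^1_\alpha,\dots,h^k_\alpha)=G(\xi_\alpha R_n,p)$. Put
$\bar G(A,q)=\E[G(\zeta A,q)]$ for $A\in\R^{T\times T}$ and $q\in\R^r$. Since
$R$ is deterministic, $(R_n,p)\dto(R,\mathring p)$. The law of large numbers at
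the random parameter $(R_n,p)$ (Lemma~\ref{lem:lln}) and the continuous mapping
theorem give, jointly with $p\dto\mathring p$,
\[
\frac1n\sum_{\alpha=1}^nG(\xi_\alpha R_n,p)=\bar G(R_n,p)+o_P(1)
\dto\bar G(R,\mathring p).
\]
By (a) and the independence of $\mathring p$ from $(Z^{g^1},\dots,Z^{g^m})$,
the limit equals $\E[\psi(Z^{h^1},\dots,Z^{h^k})\mid\mathring p]$. \qed

\section{Discussion}

\subsection{Comparison with Previous Proofs}

Table~\ref{tab:compare} shows what takes the place of each part of the original
argument. The main saving comes from the first equality in
Eq.~\eqref{eq:score}. Without orthogonality it would carry the additional term
$\sqrt n\,(R_nb_i)^\top R_nc_i$, and we would have to control the fluctuations
of $R_n$. That term is exactly zero, so convergence in probability is enough.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
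\begin{tabular}{lll}
\toprule
Task & \cite{SKI25} & This paper\\
\midrule
Program vectors & Master theorem (cited) & Proposition~\ref{prop:rep} (proved)\\
Scores & Exchangeable CLT, seven lemmas & Eq.~\eqref{eq:score}, i.i.d.\ CLT\\
Outputs & Two error terms, two lemmas & Second use of Lemma~\ref{lem:lln}\\
Compositions & Pseudo-Lipschitz estimates & Immediate for tame functions\\
\bottomrule
\end{tabular}
\end{table}

The induction of \cite{ZL27} concerns joint limit laws of scores, coordinates
and moments. In our proof the scores enter no induction, the only limit carried
through the program is that of a fixed-size matrix to a constant, and the
central limit theorem is applied once. This comparison rests on the statement
and description in the main text of \cite{ZL27}; we have not examined the
detailed proof in its Appendix~F.

\subsection{Role of the Redundant Instructions}

The deletion step in Appendix~\ref{app:reduce} has a purpose: convergence of
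the Gram matrices of the inputs does not by itself determine the law of the
scores. Let $\mathbf 1$ be the all-ones vector, take $\sigma_W=1$, and set
\[
u^1=W_1\mathbf 1,\qquad u^2=W_2(\mathbf 1/n),\qquad
u^3=W_2\bigl(\mathrm{sign}((u^1)^\top u^2)\,\mathbf 1\bigr).
\]
The normalized Gram matrix of the inputs to each weight matrix converges. Yet
$(u^1)^\top u^3/\sqrt n$ tends to the absolute value of a standard Gaussian,
because the negligible input $\mathbf 1/n$ reveals a whole direction of $W_2$.
This computation is not a \netsor\ program. In a program with tame
nonlinearities, continuity forces an input that is redundant in the limit to be
redundant at every width.

\section{Conclusion}

We derived the infinite-width limit of a single attention layer from
Gram--Schmidt orthogonalization and the classical limit theorems for i.i.d.\
variables. Like the theorem of \cite{SKI25}, the result concerns a fixed program
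with Gaussian weights and gives no rate. It does not treat scores that enter
later \textsf{MatMul} instructions, for which we refer to \cite{ZL27}.

\begin{thebibliography}{BCRT58}\small

\bibitem[AMT26]{AMT26}
A.~Agazzi, E.~Mosig Garc\'ia, and D.~Trevisan.
Quantitative Gaussian-process limits of tensor programs.
arXiv:2607.06290, 2026.

\bibitem[BCRT58]{BCRT58}
J.~R. Blum, H.~Chernoff, M.~Rosenblatt, and H.~Teicher.
Central limit theorems for interchangeable processes.
\emph{Canad. J. Math.}, 10:222--229, 1958.

\bibitem[BM11]{BM11}
M.~Bayati and A.~Montanari.
The dynamics of message passing on dense graphs, with applications to
compressed sensing.
\emph{IEEE Trans. Inform. Theory}, 57(2):764--785, 2011.

\bibitem[Bol14]{Bol14}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the
Sherrington--Kirkpatrick model.
\emph{Comm. Math. Phys.}, 325:333--366, 2014.

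\bibitem[HBSN20]{HBSN20}
J.~Hron, Y.~Bahri, J.~Sohl-Dickstein, and R.~Novak.
Infinite attention: NNGP and NTK for deep attention networks.
In \emph{ICML}, 2020.

\bibitem[Jen69]{Jen69}
R.~I. Jennrich.
Asymptotic properties of non-linear least squares estimators.
\emph{Ann. Math. Statist.}, 40(2):633--643, 1969.

\bibitem[LBN+18]{LBN18}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and
J.~Sohl-Dickstein.
Deep neural networks as Gaussian processes. In \emph{ICLR}, 2018.

\bibitem[Lu21]{Lu21}
Y.~M. Lu.
Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian
and random orthogonal ensembles.
\emph{IEEE Trans. Inform. Theory}, 67(12):8264--8272, 2021.

\bibitem[LW22]{LW22}
G.~Li and Y.~Wei.
A non-asymptotic framework for approximate message passing in spiked models.
arXiv:2208.03313, 2022.

\bibitem[Nea96]{Nea96}
R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

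\bibitem[Ree25]{Ree25}
G.~Reeves.
Dimension-free bounds for generalized first-order methods via Gaussian
coupling. arXiv:2508.10782, 2025.

\bibitem[SKI25]{SKI25}
M.~Sakai, R.~Karakida, and M.~Imaizumi.
Infinite-width limit of a single attention layer: Analysis via Tensor Programs.
In \emph{NeurIPS}, 2025. arXiv:2506.00846.

\bibitem[vdV98]{vdV98}
A.~W. van der Vaart. \emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem[VSP+17]{VSP17}
A.~Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[WBG+26]{WBG26}
G.~G. Wen, A.~Bietti, N.~Ghosh, T.~Misiakiewicz, and D.~Wu.
On fast hyperparameter transfer across width and training horizon.
arXiv:2612.01449, 2026.

\bibitem[Yan19]{Yan19}
G.~Yang.
Tensor Programs I: Wide feedforward or recurrent neural networks of any
architecture are Gaussian processes.
In \emph{NeurIPS}, 2019. arXiv:1910.12478.

\bibitem[ZL27]{ZL27}
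T.~Zhu and J.~Li.
Infinite-width limit of Transformers via Tensor Programs.
arXiv:2612.43392, 2027.

\end{thebibliography}

\appendix

\section{Mathematical Tools}

\subsection{Basics}

We use the continuous mapping theorem, Slutsky's lemma, and the central limit
theorem for i.i.d.\ vectors with finite second moments
\cite[Chapter~2]{vdV98}, together with one fact from linear algebra.

\begin{fact}[Cholesky factorization]\label{fact:chol}
For a positive definite matrix $\Sigma$, exactly one upper triangular matrix
$R$ with nonnegative diagonal satisfies $R^\top R=\Sigma$. It depends
continuously on $\Sigma$.
\end{fact}

\subsection{Law of Large Numbers at a Random Parameter}

\begin{lemma}\label{lem:lln}
Let $F:\R^T\times\R^d\to\R$ be tame. Then $\bar F(\theta)=\E[F(\zeta,\theta)]$
is continuous. For each $n$, let $\xi_1,\dots,\xi_n$ be independent copies of
$\zeta$, and let $\theta_n$ be a random vector that may depend on them in any
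way. If $(\theta_n)$ is tight, then
\[
\frac1n\sum_{\alpha=1}^nF(\xi_\alpha,\theta_n)=\bar F(\theta_n)+o_P(1).
\]
\end{lemma}

\begin{proof}
Fix a closed ball $B\subset\R^d$. Let $\omega_\delta(z)$ be the supremum of
$|F(z,\theta)-F(z,\theta')|$ over $\theta,\theta'\in B$ with
$\|\theta-\theta'\|\le\delta$. It is bounded by a fixed polynomial in $\|z\|$
and tends to $0$ with $\delta$, so $\E[\omega_\delta(\zeta)]\to0$ by dominated
convergence. In particular, $\bar F$ is continuous. Put
$D_n(\theta)=n^{-1}\sum_\alpha F(\xi_\alpha,\theta)-\bar F(\theta)$. For a
finite $\delta$-net $B_\delta\subset B$,
\[
\E\Bigl[\sup_{\theta\in B}|D_n(\theta)|\Bigr]
\le\sum_{\theta\in B_\delta}\sqrt{\mathrm{Var}(F(\zeta,\theta))/n}
+2\,\E[\omega_\delta(\zeta)].
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $\sup_B|D_n|\pto0$. By
tightness, $B$ can be chosen to make $\sup_n\mathrm P(\theta_n\notin B)$
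arbitrarily small.
\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Proposition~\ref{prop:rep}}\label{app:rep}

For a matrix $A$, let $A^{[t]}$ denote its leading $t\times t$ block.

\subsubsection{Deleting Redundant Instructions}\label{app:reduce}

A new weight matrix $W$ with $\sigma_W=1$ gives $W\mathbf 1\sim N(0,I_n)$. We
may therefore realize the initial vectors as coordinatewise affine functions of
$|\mathcal V_0|$ such products, which changes neither the law of the program
nor that of its limit. List all matrix products in order, compose the
\textsf{Nonlin} instructions, and move each factor $\sigma_W$ into the input.
The program becomes
\begin{equation}\label{eq:program}
u^t=W_{\ell(t)}\,f_t(u^1,\dots,u^{t-1})\qquad(t\in[T]).
\end{equation}
Here $W_1,\dots,W_L$ are independent with i.i.d.\ $N(0,1/n)$ entries, and
$\ell(t)\in[L]$ is the label of the matrix on line $t$. We regard $f_t$ as a
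tame function on $\R^T$ that depends only on its first $t-1$ arguments. By
Definition~\ref{def:limit}, the row vector $Z=(Z^{u^1},\dots,Z^{u^T})$ has law
$N(0,\Sigma)$, where
\begin{equation}\label{eq:Sigma}
\Sigma_{st}=1\{\ell(s)=\ell(t)\}\,\E[f_s(Z)f_t(Z)].
\end{equation}
With $u_\alpha=(u^1_\alpha,\dots,u^T_\alpha)$, each vector $h$ of the original
program satisfies
\begin{equation}\label{eq:Fh}
h_\alpha=F_h(u_\alpha),\qquad Z^h=F_h(Z)
\end{equation}
for a tame $F_h$. For a \textsf{MatMul} output $g$, we have $F_g(z)=zc_g$ with
$c_g$ supported on the lines that use the matrix of $g$.

Suppose that $f_t=\sum_s\lambda_sf_s$ identically, where the sum runs over
$s<t$ with $\ell(s)=\ell(t)$ and may be empty. Then $u^t=\sum_s\lambda_su^s$ by
Eq.~\eqref{eq:program}. Also $Z_t=\sum_s\lambda_sZ_s$ almost surely, since the
difference has variance zero by Eq.~\eqref{eq:Sigma}. Delete line $t$, and
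substitute this combination for the $t$-th argument of every function.
Eqs.~\eqref{eq:program}--\eqref{eq:Fh} and the stated form of $F_g$ remain
valid, and $T$ drops by one. After finitely many deletions, the functions $f_t$
with any given label are linearly independent.

Now $\Sigma$ is positive definite. Indeed, assume that $\Sigma^{[t-1]}$ is,
which is vacuous for $t=1$. For $v\in\R^t$,
\[
v^\top\Sigma^{[t]}v=\sum_{l=1}^L
\E\Bigl[\Bigl(\sum_{s\le t,\ \ell(s)=l}v_sf_s(Z)\Bigr)^2\Bigr].
\]
The inner sums are continuous functions of $(Z_1,\dots,Z_{t-1})$, which has an
everywhere positive density. If the left side is zero, these functions vanish
identically, and so $v=0$.

Let $R$ be the Cholesky factor of $\Sigma$. Then $Z$ has the law of $\zeta R$.

\subsubsection{Orthogonalizing the Inputs}

The $n\times Ln$ matrix $\mathbf W=\sqrt n\,[W_1\ \cdots\ W_L]$ has i.i.d.\
standard Gaussian entries. Let $y^t\in\R^{Ln}$ equal
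$f_t(u^1,\dots,u^{t-1})/\sqrt n$ in block $\ell(t)$ and zero in the other
blocks, so that $u^t=\mathbf Wy^t$. The Gram matrix $\Sigma_n$ of
$y^1,\dots,y^T$ has entries
\begin{equation}\label{eq:Sigman}
(\Sigma_n)_{st}=1\{\ell(s)=\ell(t)\}\,
\frac1n\sum_{\alpha=1}^nf_s(u_\alpha)f_t(u_\alpha).
\end{equation}
Apply Gram--Schmidt to $y^1,\dots,y^T$ to obtain orthonormal vectors
$e^1,\dots,e^T$. If $y^t$ lies in the span of $e^1,\dots,e^{t-1}$, produce
$e^t$ from the first standard basis vector outside that span. Define
$(R_n)_{st}=(e^s)^\top y^t$ and $\xi^t=\mathbf We^t\in\R^n$, and let
$\xi_\alpha=(\xi^1_\alpha,\dots,\xi^T_\alpha)$. Then $R_n$ is upper triangular
with nonnegative diagonal, and
\begin{equation}\label{eq:QR}
R_n^\top R_n=\Sigma_n,\qquad
u^t=\sum_{s\le t}(R_n)_{st}\,\xi^s,\quad\text{that is,}\quad
u_\alpha=\xi_\alpha R_n .
\end{equation}
By induction on $t$, Eq.~\eqref{eq:QR} shows that $y^t$ and $e^t$ are
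measurable functions of $\xi^1,\dots,\xi^{t-1}$.

We claim that $\xi^1,\dots,\xi^T$ are i.i.d.\ $N(0,I_n)$. Let $P_t$ be the
orthogonal projection onto $\{e^1,\dots,e^t\}^\perp$, with $P_0=I$. Suppose
that, given $\xi^1,\dots,\xi^{t-1}$, the rows of $\mathbf WP_{t-1}$ are i.i.d.\
$N(0,P_{t-1})$; this is true for $t=1$. Under this conditioning, $e^t$ is a
fixed unit vector in the range of $P_{t-1}$, and $P_te^t=0$. Hence
\[
\xi^t=(\mathbf WP_{t-1})e^t\qquad\text{and}\qquad
\mathbf WP_t=(\mathbf WP_{t-1})P_t
\]
are jointly Gaussian and uncorrelated, and therefore independent. The first has
law $N(0,I_n)$, whatever the values of $\xi^1,\dots,\xi^{t-1}$. The second has
i.i.d.\ $N(0,P_t)$ rows, and by independence it still does once we also
condition on $\xi^t$. This completes the induction and proves the claim.

Thus $\xi_1,\dots,\xi_n$ are independent copies of $\zeta$, and (a) follows
from Eqs.~\eqref{eq:Fh} and \eqref{eq:QR}. If $g$ and $g'$ use different
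matrices, then $c_g$ and $c_{g'}$ are supported on lines with different labels.
Eqs.~\eqref{eq:Sigman} and \eqref{eq:Sigma} give
$c_g^\top\Sigma_nc_{g'}=c_g^\top\Sigma c_{g'}=0$, which is (b).

\subsubsection{\texorpdfstring{$R_n$ Converges to $R$}{Rn Converges to R}}

We show that $R_n^{[t]}\pto R^{[t]}$ by induction on $t$. For $t=1$, both sides
equal the constant $|f_1|$. Let $t\ge2$ and $s,s'\le t$. The product
$f_s(u_\alpha)f_{s'}(u_\alpha)$ is a tame function of
\[
(u^1_\alpha,\dots,u^{t-1}_\alpha)
=(\xi^1_\alpha,\dots,\xi^{t-1}_\alpha)\,R_n^{[t-1]}.
\]
By Lemma~\ref{lem:lln} with $\theta_n=R_n^{[t-1]}\pto R^{[t-1]}$, its average
over $\alpha$ converges in probability to $\E[f_s(\zeta R)f_{s'}(\zeta R)]$.
Comparing Eqs.~\eqref{eq:Sigman} and \eqref{eq:Sigma}, we obtain
$\Sigma_n^{[t]}\pto\Sigma^{[t]}$. The limit is positive definite, hence so is
$\Sigma_n^{[t]}$ with probability tending to one. On that event, by
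triangularity, $R_n^{[t]}$ and $R^{[t]}$ are the Cholesky factors of
$\Sigma_n^{[t]}$ and $\Sigma^{[t]}$. Fact~\ref{fact:chol} gives
$R_n^{[t]}\pto R^{[t]}$, and the case $t=T$ is (c). \qed

\subsection{Proof of Corollary~\ref{cor:coord}}

Removing the $\alpha$-th summand from the last sum in Eq.~\eqref{eq:score}
changes the normalized sum by $o_P(1)$ and makes it independent of
$\xi_\alpha$. Hence $(\xi_\alpha,R_n,p)\dto(\zeta,R,\mathring p)$ with $\zeta$
independent of $\mathring p$. By Proposition~\ref{prop:rep}(a),
$(h^1_\alpha,\dots,h^k_\alpha)$ is a fixed continuous function of
$(\xi_\alpha,R_n,p)$, and the same function of $(\zeta,R,\mathring p)$ has the
law of $(Z^{h^1},\dots,Z^{h^k})$. \qed

\end{document}
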